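# Maximum softly penalised likelihood in factor analysis with too many factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft penalisation removes Heywood cases from exploratory factor analysis and, in identifiable models, has the same first-order behaviour as maximum likelihood. A common cause of Heywood cases, however, is the extraction of too many factors, which destroys identifiability. We ask what the repaired error variances estimate in that situation. Under a row-deletion condition, and for any number of superfluous factors, we derive one limit law that covers the Akaike and Hirose penalties at every scaling $c_n=o(\sqrt n)$. The estimators are consistent if and only if $c_n\sqrt n\to\infty$. The recommended scaling $c_n=\sqrt{2/n}$ is exactly critical: with positive probability, the estimate of an error variance tends to a random fraction of its true value. We also obtain the limit law of the set of items at which maximum likelihood has a Heywood case. When one factor is fitted to $p$ independent normal items, that set is non-empty with limiting probability $(2/e)^{p/2+o(p)}$. Finally, no twice continuously differentiable, rotation-invariant soft penalty is $\sqrt n$-consistent, whereas a fractional version of Akaike's penalty is asymptotically equivalent to maximum likelihood with the true number of factors.

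## 1 Introduction

Exploratory factor models are usually fitted for a range of factor numbers, so some of the fits that a practitioner examines have more factors than the population does. Such over-extraction is a well-documented source of Heywood cases, in which an error variance is estimated to be zero or negative (van Driel, 1978; Sato, 1987; Cooperman and Waller, 2022).

Sterzinger, Kosmidis and Moustaki (2025) proved that the penalties of Akaike (1987) and Hirose et al. (2011) keep the estimated error variances positive. They also showed that scaling the penalty by $c_n=o(\sqrt n)$ preserves the limiting distribution of the maximum likelihood (ML) estimator, and they recommend $c_n=\sqrt{2/n}$. Their asymptotic theory for this maximum softly penalised likelihood (MSPL) estimator assumes identifiability. This leaves a natural question. When the penalty repairs a Heywood case that was caused by a superfluous factor, what does the positive number it returns estimate?

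The population side of over-extraction is well understood. Reiersøl (1950) noted the loss of identifiability. Tumura and Sato (1980), extending the row-deletion argument of Anderson and Rubin (1956), showed that each superfluous factor can only take variance from a single item; see also Frühwirth-Schnatter et al. (2023). Likelihood theory has concentrated on fit and model selection. The closest work is that of Drton (2009), who found the tangent cones of the one-factor model and the resulting limits of likelihood ratio statistics. Drton et al. (2025) study marginal likelihoods, and Nguyen and Hirose (2026) prove consistency of BIC. Farnè (2026, Remark 2.2) relates Heywood cases to the fact that the rank-one-plus-diagonal matrices do not form a closed set. For the error variances themselves, Kano (1991) obtained the non-normal limit of a noniterative estimator that stays consistent under over-extraction. We know of no corresponding result for the ML estimator or its penalised versions.

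This paper provides one. The tangent cone alone cannot answer the question, because the limiting log-likelihood is flat in the directions that matter. We show that along those directions the log-likelihood has a slope of order $n^{-1/2}$, which pushes the affected variances towards zero. A penalty of order $n^{-1/2}$ balances that slope at a random point. Heavier soft penalties restore consistency, but not the $\sqrt n$ rate if they are smooth. The rate, and full efficiency, are recovered by a less smooth penalty that still meets the conditions Sterzinger et al. (2025) place on penalties.

Section 2 gives the setting, and Section 3 the Gaussian problem that governs the limits. Section 4 treats smooth penalties, and Section 5 the fractional penalty. Section 6 revisits three published data analyses, and Section 7 concludes. All proofs are in the supplementary material that follows the references.

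## 2 Exploratory factor analysis with superfluous factors

Let $\theta=(\Lambda,\Psi)$, where $\Lambda$ is $p\times q$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$, and let $\Sigma=\Lambda\Lambda^\top+\Psi$. For a positive definite sample covariance matrix $S$, the log-likelihood is, up to a constant,
$$
\ell(\theta;S)=-\frac n2\left\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\right\}.
$$
The ML estimator $\hat\theta$ maximises $\ell$ subject to $\psi_j\ge0$ and $\Sigma$ nonsingular. It has a Heywood case at item $j$ if $\hat\psi_j=0$. A penalised estimator $\tilde\theta$ maximises $\ell+c_nP$ over $\Theta=\{\theta:\psi_j>0\text{ for all }j\}$. The Akaike and Hirose penalties are, respectively,
$$
P(\theta)=-\operatorname{tr}(\Lambda^\top\Psi^{-1}\Lambda)
\qquad\text{and}\qquad
P(\theta)=-\operatorname{tr}(\Psi^{-1}S). \tag{1}
$$
We call a deterministic sequence $c_n>0$ *soft* if $c_n=o(\sqrt n)$. Estimators are arbitrary measurable selections of global maximisers, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

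The dimensions are fixed, and we assume the following.

- **O1)** The population covariance matrix is $\Sigma_0=\Lambda_0\Lambda_0^\top+\Psi_0$, where $\Lambda_0$ is $p\times r$ with $r\ge0$, and $\Psi_0$ is diagonal and positive definite. The fitted model has $q=r+k$ factors.
- **O2)** After deletion of any $2k+1$ rows of $\Lambda_0$, two disjoint sets of rows of rank $r$ remain. Also, $p\ge q+k+2$.
- **O3)** $Z_n=\sqrt n\,\Psi_0^{-1/2}(S-\Sigma_0)\Psi_0^{-1/2}$ converges in distribution to a nondegenerate Gaussian symmetric matrix $Z$.

For $r\ge1$, the inequality in O2 follows from the deletion property, and O2 holds for almost every $\Lambda_0$ when $p\ge2q+1$. In the simulations of Sterzinger et al. (2025), it holds for settings $A_5$ and $B_5$ with $k=1$, and for $A_8$ and $B_8$ with $k\le2$. Condition O3 does not require normal data. We write $\psi_{0j}$ and $\sigma_{0j}$ for the diagonal elements of $\Psi_0$ and $\Sigma_0$.

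The $q$-factor decompositions of $\Sigma_0$ are obtained by lowering at most $k$ of the $\psi_{0j}$ and assigning the difference to single-item factors. Among these decompositions, both penalties in (1) are largest at $\Psi_0$. So $\Psi_0$ is both the natural estimand and the value that the penalties prefer.

## 3 The limiting problem

Let $\bar\Lambda_0=\Psi_0^{-1/2}\Lambda_0$, and let $e_j$ be the $j$th coordinate vector. For a set $J$ of at most $k$ items, let $\mathcal C_J$ consist of all matrices
$$
\Delta=\bar\Lambda_0X^\top+X\bar\Lambda_0^\top+\sum_{j\in J}\left(e_jb_j^\top+b_je_j^\top\right)+YY^\top-D, \tag{2}
$$
where $X$ is $p\times r$, $b_j\in\mathbb R^p$, $Y$ is $p\times(k-|J|)$, and $D$ is diagonal with $D_{jj}=0$ for $j\in J$. Put $\mathcal T=\bigcup_J\mathcal C_J$. In (2), each superfluous factor either acts as a weak common factor, through a column of $Y$, or fits all the covariances of one item in $J$.

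**Theorem 3.1 (Limiting problem).** *Assume O1–O3 with $k\ge1$. Then $\mathcal T$ is closed, and:*

1. *Almost surely, $Z$ has a unique nearest point $\Delta$ in $\mathcal T$, and $\Delta\in\mathcal C_J$ for exactly one set $J$, which we denote by $H$.*
2. *Almost surely, the numbers*
$$
W_j=-\tfrac12\,b_j^\top(Z-\Delta)\,b_j\qquad(j\in H)
$$
*do not depend on how $\Delta$ is written in the form (2), and they are strictly positive.*
3. *$\Pr(H=J)>0$ for every set $J$ of $k$ items.*

The proof is in Section S2. We set $W_j=0$ for $j\notin H$, and
$$
\pi=\Pr(H\ne\emptyset)>0 .
$$
Theorem 4.1 below identifies $\pi$ as the limiting probability of a Heywood case. In the simplest setting we can determine how it decays with the number of items.

**Theorem 3.2 (Frequency of Heywood cases).** *For normal data with $r=0$ and $q=1$,*
$$
\pi=(2/e)^{p/2+o(p)}\qquad\text{as }p\to\infty .
$$

The proof is in Section S5. The decay is slow, since $(2/e)^{1/2}\approx0.86$.

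## 4 Asymptotics for maximum softly penalised likelihood

### 4.1 The Akaike and Hirose penalties

**Theorem 4.1 (Limit law).** *Assume O1–O3 with $k\ge1$. Let $\tilde\theta$ be based on either penalty in (1), with any soft $c_n$. Then, jointly over all items,*
$$
\{j:\hat\psi_j=0\}\xrightarrow{d}H,\qquad \hat\psi_j\xrightarrow{d}\psi_{0j}\mathbf 1\{j\notin H\},
$$
$$
(c_n\sqrt n)^{1/2}\left(\frac{\psi_{0j}}{\tilde\psi_j}-1\right)\xrightarrow{d}V_j:=\left(\frac{\psi_{0j}W_j}{\sigma_{0j}}\right)^{1/2}. \tag{3}
$$
*Moreover, $\tilde\Sigma-\Sigma_0$ and $(\tilde\psi_j-\psi_{0j})\mathbf 1\{\hat\psi_j>0\}$ are $O_p(n^{-1/2})$.*

The proof is in Section S4. By Theorem 3.1, $\Pr(V_j>0)>0$ for every item, so there are three distinct regimes.

| Limit of $c_n\sqrt n$ | Behaviour of $\tilde\psi_j$ |
|---|---|
| $0$ | $\tilde\psi_j\xrightarrow{d}\psi_{0j}\mathbf 1\{j\notin H\}$ |
| $\kappa\in(0,\infty)$ | $\tilde\psi_j\xrightarrow{d}\psi_{0j}/(1+\kappa^{-1/2}V_j)$ |
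| $\infty$ | $(c_n\sqrt n)^{1/2}(\psi_{0j}-\tilde\psi_j)\xrightarrow{d}\psi_{0j}V_j$ |

Passing to subsequences shows that $\tilde\psi_j$ is consistent if and only if $c_n\sqrt n\to\infty$. A constant $c_n$, which corresponds to a fixed prior, gives the rate $n^{-1/4}$.

The choice $c_n=\sqrt{2/n}$ falls in the middle regime, with $\kappa=\sqrt2$. At precisely the items where ML has a Heywood case, the limit of the MSPL estimate lies strictly between $0$ and $\psi_{0j}$, and the communality is overestimated by the difference. The estimate looks admissible, but it depends on the constant in $c_n$ however large the sample is.

An informal calculation explains the threshold. Take $\Psi_0=I$, and move variance $t$ from item $j\in H$ to a factor with loadings $\sqrt t\,e_j+b_j/\sqrt{nt}$. This changes $\Sigma$ by
$$
n^{-1/2}\left(e_jb_j^\top+b_je_j^\top\right)+(nt)^{-1}b_jb_j^\top .
$$
Only the last term involves $t$, and it lowers the log-likelihood by about
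$$
W_j/(t\sqrt n). \tag{4}
$$
The penalty costs $c_n\sigma_{0j}/(1-t)$, up to a constant. Minimising the sum of the two costs gives (3).

### 4.2 General smooth penalties

The slow rates are not peculiar to (1).

**Theorem 4.2 (Lower bound).** *Assume O1–O3 with $k\ge1$, let $c_n$ be soft, and assume that*

- **P1)** *$P$ is deterministic, nonpositive and invariant under $\Lambda\mapsto\Lambda Q$ for orthogonal $Q$;*
- **P2)** *$P$ is twice continuously differentiable on $\Theta$; and*
- **P3)** *$\ell+c_nP$ attains its maximum on $\Theta$ whenever $S$ is positive definite.*

*Then, for every positive sequence $\eta_n=o\left(\min\{1,(c_n\sqrt n)^{-1/2}\}\right)$,*
$$
\liminf_{n\to\infty}\Pr\left(\|\tilde\Psi-\Psi_0\|>\eta_n\right)\ge\pi .
$$
*In particular, $\tilde\Psi$ is not $\sqrt n$-consistent, and it is inconsistent if $c_n=O(n^{-1/2})$.*

The proof is in Section S4. Thus no penalty in this class improves on the rate that the penalties (1) attain at the same scaling.

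## 5 A soft penalty that adapts to the number of factors

Sterzinger et al. (2025) require only one continuous derivative of the penalty, and that leaves enough room to avoid Theorem 4.2. For $0<\gamma<1$, define the fractional Akaike penalty
$$
P_\gamma(\theta)=-\operatorname{tr}\left\{(\Lambda^\top\Psi^{-1}\Lambda)^\gamma\right\}. \tag{5}
$$
The device is borrowed from bridge and Schatten-norm regularisation (Knight and Fu, 2000; Rohde and Tsybakov, 2011). Hirose and Yamamoto (2015) apply nonconvex penalties to individual loadings. In contrast, (5) is invariant under both factor rotation and rescaling of the items.

**Theorem 5.1 (Existence and oracle efficiency).** *The function $\ell+c_nP_\gamma$ attains its maximum on $\Theta$ for every positive definite $S$ and every $c_n>0$. Assume O1–O3 with $k\ge0$, and that*
$$
c_n/n^{\gamma/2}\to\infty,\qquad c_n/n^{1/2}\to0 .
$$
*Let $(\hat\Lambda_r,\hat\Psi_r)$ be the ML estimator in the model with the true number $r$ of factors. Then $\Pr(\operatorname{rank}\tilde\Lambda=r)\to1$, and*
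$$
\sqrt n\,\|\tilde\Psi-\hat\Psi_r\|\xrightarrow{p}0,\qquad
\sqrt n\,\|\tilde\Lambda\tilde\Lambda^\top-\hat\Lambda_r\hat\Lambda_r^\top\|\xrightarrow{p}0 .
$$

The proof is in Section S4. For $\gamma>1/2$, $-P_\gamma$ is the power $2\gamma>1$ of the Schatten $2\gamma$-norm of $\Psi^{-1/2}\Lambda$, and so is continuously differentiable (Lewis, 1995). For example, $\gamma=2/3$ and $c_n=n^{2/5}$ define an MSPL estimator that never has a Heywood case and loses nothing, to first order, from the superfluous factors.

## 6 Real data examples

This section is an informal check and plays no part in the proofs. The ML fits of Sterzinger et al. (2025) allow negative variances, and their Heywood cases have $t$ so large that (4) is negligible. For standardised items, (3) and (4) then suggest that the AIC of the MSPL fit exceeds that of the ML fit by about
$$
2c_n(\psi_{0j}-\tilde\psi_j)/\tilde\psi_j^2 .
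$$
We evaluate this from their Tables 3 and S1–S3, using the Hirose penalty and the smallest $q$ that gives a Heywood case. We replace $\psi_{0j}$ by its estimate with $q-1$ factors.

| Data | $n$ | $q$ | Item | $\tilde\psi_j$, $q-1$ factors | $\tilde\psi_j$, $q$ factors | Predicted gap | Reported gap |
|---|---|---|---|---|---|---|---|
| Davis | 421 | 2 | 1 | 0.34 | 0.12 | 2.1 | 1.86 |
| Emmett | 211 | 4 | 3 | 0.62 | 0.40 | 0.27 | 0.32 |
| Maxwell | 810 | 4 | 8 | 0.64 | 0.10 | 5.4 | 4.70 |

In each case the repaired variance is well below its value in the smaller model, and the prediction is within 20% of the reported gap. The Maxwell row should be read with caution, because AIC and BIC both favour four factors over three for those data.

## 7 Concluding remarks

With superfluous factors, a positive variance estimate need not be a consistent one. For the Akaike and Hirose penalties, any scaling with $n^{-1/2}\ll c_n\ll n^{1/2}$ gives consistency and keeps the usual asymptotics in identifiable models. Attaining the $\sqrt n$ rate with a soft scaling requires a different penalty, such as (5).

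The results have some limitations. Condition O2 excludes simple-structure designs with only three or four items per factor. Theorem 3.2 covers only one factor fitted to independent items. Theorem 5.1, like other oracle results, is pointwise and gives no uniform guarantee when a true factor is very weak. Finally, (5) needs a much larger $c_n$ than $\sqrt{2/n}$, and we have not studied its finite-sample bias.

## Supplementary material

### S1 Local structure of the model

After rescaling the items, we may take $\Psi_0=I$. This leaves (1) and (5) unchanged and preserves P1–P3. Write $M_0=\Lambda_0\Lambda_0^\top$ and $\theta_0=([\Lambda_0,0],I)$. For a parameter $\theta$, write $M=\Lambda\Lambda^\top$ and $T=I-\Psi=\operatorname{diag}(t_j)$, so that
$$
M=M_0+T+(\Sigma-\Sigma_0). \tag{S1}
$$
Constants $C$ may change from line to line.

We call $(J,D)$ a *representation* of $\Delta$ if (2) holds for some $X$, $b_j$ and $Y$. Let $\Pi_J$ be the orthogonal projection onto $\{x:\Lambda_0^\top x=0,\ x_j=0\text{ for }j\in J\}$. The terms of (2) involving $X$ and the $b_j$ range over all symmetric $E$ with $\Pi_JE\Pi_J=0$. Hence, for diagonal $D$ vanishing on $J$, the pair $(J,D)$ represents $\Delta$ if and only if
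$$
B:=\Pi_J(\Delta+D)\Pi_J\succeq0\quad\text{and}\quad\operatorname{rank}B\le k-|J|. \tag{S2}
$$

We use O2 in the manner of Anderson and Rubin (1956). Given a set $N$ of at most $2k+1$ items, choose disjoint sets $I_1,I_2$ of $r$ items outside $N$ on which $\Lambda_0$ is invertible. There are then $p\times|N|$ matrices $A_1,A_2$, with $A_i$ equal to the identity in the rows $N$ and to zero outside the rows $N\cup I_i$, such that
$$
\Lambda_0^\top A_i=0,\qquad A_1^\top D A_2=D_N\quad\text{for every diagonal }D. \tag{S3}
$$
Here $D_N$ is the $N\times N$ block. When $N=J$, we write $A$ for $A_1$ and $a_j$ for its columns. We also let $L$ be a $p\times r$ matrix that vanishes in the rows $J$ and satisfies $\Lambda_0^\top L=I_r$.

**Lemma S1.** *If $\delta=\|\Sigma-\Sigma_0\|$ is small enough, then $|t_j|>C\delta$ for at most $k$ items, and $t_j\ge-C\delta$ for all items.*

*Proof.* Take $|N|=k+1$, and let $U_i$ have columns $e_j$, $j\in I_i$. By (S1) and (S3),
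$$
[U_1,A_1]^\top M[U_2,A_2]=\operatorname{diag}(U_1^\top M_0U_2,\ T_N)+O(\delta).
$$
The left side has order $q+1$ and is therefore singular, while $U_1^\top M_0U_2$ is invertible. So $\min_{j\in N}|t_j|\le C\delta$, which proves the first claim. Let $J$ be the set of exceptional items. For $j\in J$ we have $0\le a_j^\top Ma_j=t_j+O(\delta)$, which proves the second. ∎

**Lemma S2.** *Let $\varepsilon_n\downarrow0$, and let $\theta_n$ satisfy $(\Sigma_n-\Sigma_0)/\varepsilon_n\to\Delta$. Every subsequence has a further subsequence along which, for some representation $(J,D)$ of $\Delta$,*
$$
t_{nj}/\varepsilon_n\to\infty\quad(j\in J),\qquad t_{nj}/\varepsilon_n\to D_{jj}\quad(j\notin J).
$$
*Moreover, $\mathcal T$ is the closure of $\mathcal C_\emptyset$.*

*Proof.* Lemma S1 gives a subsequence with such limits and $|J|\le k$. Put $G_n=[L,\ A(T_n)_J^{-1/2},\ \varepsilon_n^{-1/2}\Pi_J]$. By (S1), and because $\varepsilon_n/t_{nj}\to0$ for $j\in J$,
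$$
G_n^\top M_nG_n\to\operatorname{diag}\left(I_r,\ I_{|J|},\ \Pi_J(\Delta+D)\Pi_J\right).
$$
The limit is positive semidefinite of rank at most $q$, which gives (S2).

Let $\mathcal T'$ be the set of all limits $\Delta$ as in the statement. It is closed by a diagonal argument, and we have just shown that $\mathcal T'\subseteq\mathcal T$. The paths
$$
\theta(\varepsilon)=\left([\Lambda_0+\varepsilon X,\ \sqrt\varepsilon\,Y],\ I-\varepsilon D\right) \tag{S4}
$$
show that $\mathcal C_\emptyset\subseteq\mathcal T'$. Finally, for $u>0$,
$$
e_jb^\top+be_j^\top+ubb^\top=u^{-1}(e_j+ub)(e_j+ub)^\top-u^{-1}e_je_j^\top. \tag{S5}
$$
Letting $u\downarrow0$ shows that $\mathcal T$ lies in the closure of $\mathcal C_\emptyset$. ∎

**Lemma S3.** *For each $J$ and each $j\notin J$, there are polynomials $\mu_{J,j}$ and $\mu'_{J,j}$, with $\mu_{J,j}$ not identically zero on $\mathcal C_J$, that have the following property. If $\mu_{J,j}(\Delta)\ne0$, then every representation $(J',D')$ of $\Delta$ satisfies $j\notin J'$ and $D'_{jj}=-\mu'_{J,j}(\Delta)/\mu_{J,j}(\Delta)$.*

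*Proof.* Choose disjoint sets $N_1\supseteq J$ and $N_2$, each of size $k$ and not containing $j$. Apply (S3) with $N=N_1\cup N_2\cup\{j\}$. Let $\mu(\Delta)$ be the minor of $A_1^\top\Delta A_2$ with rows $N_1$ and columns $N_2$, and let $\mu'(\Delta)$ be the minor with $j$ appended to both.

Fix a bijection $i\mapsto i'$ from $N_1$ to $N_2$. In (2), take $X=0$, $D=0$ and $b_i=e_{i'}$ for $i\in J$, and give $Y$ the columns $e_i+e_{i'}$, $i\in N_1\setminus J$. Then $\mu=\pm1$, so $\mu$ is not identically zero on $\mathcal C_J$.

Now write $\Delta$ in the form (2) with $(J',D')$, and put $\Delta_u=\Delta+u\sum_{i\in J'}b_ib_i^\top$. By (S5), the matrix $A_1^\top(\Delta_u+D'+u^{-1}\sum_{i\in J'}e_ie_i^\top)A_2$ has rank at most $k$. Hence
$$
\mu'(\Delta_u)+\left(D'_{jj}+u^{-1}\mathbf 1\{j\in J'\}\right)\mu(\Delta_u)=0 .
$$
Letting $u\downarrow0$ gives both conclusions. ∎

### S2 Proof of Theorem 3.1

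The set $\mathcal T$ is closed by Lemma S2. The distance to a closed set is Lipschitz, so it is differentiable almost everywhere, and at such points the nearest point is unique. Below, dimensions are those of semialgebraic sets. Such dimensions are unchanged by closure and are not increased by polynomial maps, and a set of less than full dimension is Lebesgue null (Bochnak et al., 1998, Section 2.8).

**Step 1: optimality conditions.** Let $\Delta$ be a nearest point, written in the form (2), and let $R=Z-\Delta$. Varying $X$, $b_j$, $Y$ and $D$ gives
$$
R=\Pi_JR\Pi_J,\qquad RY=0,\qquad\operatorname{diag}R=0. \tag{S6}
$$
By (S5), $\Delta+ub_jb_j^\top\in\mathcal T$ for $u>0$. Together with (S6), this gives
$$
b_j^\top Rb_j\le0,\qquad Rb_j=R(\Delta+D)a_j\qquad(j\in J). \tag{S7}
$$
Put $h=|J|$ and $l=k-h$. If the matrix $B$ in (S2) has rank below $l$, then $\Delta+yy^\top\in\mathcal C_J$ for all $y$. In that case $R\preceq0$, and so $R=0$ because its diagonal vanishes.

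**Step 2: a parametrisation.** Fix $J$. Put $s=p-q$, $p^*=p(p+1)/2$ and $s^*=s(s+1)/2$. By O2, $s\ge k+2$ and $p\le2s-1$, so $s^*>p$. The projection $\Pi_J$ has rank $s+l$.

Let $\Xi$ be the set of triples $(B,D,E)$ in which $B=\Pi_JB\Pi_J\succeq0$ has rank $l$, $D$ is diagonal and vanishes on $J$, and $E$ is symmetric with $\Pi_JE\Pi_J=0$. This is a connected analytic manifold, with
$$
\dim\Xi=p^*-s^*+p-h<p^* .
$$
The map $\Delta=B-D+E$ has dense image in $\mathcal C_J$. Thus $\mathcal T$ is null, and by Step 1 we may assume that $R\ne0$ and $\operatorname{rank}B=l$.

Let $\Gamma$ be the projection onto the $s$-dimensional orthogonal complement of $\operatorname{range}B$ in $\operatorname{range}\Pi_J$. Let $\rho$ be the dimension of
$$
\mathcal D=\{D'\text{ diagonal and zero on }J:\ \Gamma D'\Gamma=0\}.
$$
By (S6), $R$ lies in the space $\{R=\Gamma R\Gamma:\operatorname{diag}R=0\}$, which has dimension $s^*-(p-h)+\rho$. Consequently, a subset of $\Xi$ of codimension $c$ on which $\rho$ is constant accounts for a set of matrices $Z=\Delta+R$ of dimension at most
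$$
p^*-c+\rho. \tag{S8}
$$

**Step 3: the case $\rho\ge1$ is null.** Let $N$ be the union of the supports of the elements of $\mathcal D$, and choose $D'\in\mathcal D$ with support $N$. The form $\Pi_JD'\Pi_J$ vanishes on a subspace of codimension $l$ in $\operatorname{range}\Pi_J$, so it has rank at most $2l$.

Suppose that $N$ had a subset $N'$ of size $2l+1$. Apply (S3) to $N'\cup J$, which has at most $2k+1$ elements. The columns of $A_1$ and $A_2$ indexed by $N'$ lie in $\operatorname{range}\Pi_J$, so the form would have rank at least $2l+1$. Hence $|N|\le2l$. Applying (S3) to $N\cup J$ now shows that the coordinate map $\operatorname{range}\Pi_J\to\mathbb R^N$ is onto.

Let $w$ be the dimension of the image of $\operatorname{range}\Gamma$ under this map. The nondegenerate form $D'_N$ vanishes on that image, so $w\le|N|/2\le k\le s-2$. The vectors $\Gamma e_i$, $i\in N$, span $w$ dimensions. Their outer squares therefore span at least $w$ dimensions, and so $\rho\le|N|-w$.

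Matrices of size $|N|\times s$ and rank $w$ have codimension $(s-w)(|N|-w)$. Applying this to a basis matrix of $\operatorname{range}\Gamma$, the subset of $\Xi$ with given $(N,w,\rho)$ has codimension
$$
c\ge(s-w)(|N|-w)\ge2\rho>\rho .
$$
By (S8), it accounts for a null set.

**Step 4: parts 1 and 2.** Now let $\rho=0$. For $j\notin J$, the zero set of $\mu_{J,j}$ has positive codimension in $\Xi$, so it accounts for a null set by (S8).

For $j\in J$, (S7) and $RB=0$ give $b_j^\top Rb_j=a_j^\top ERE\,a_j$. For fixed $(B,D,R)$ with $R\ne0$, this is a nonzero polynomial in $E$, because it equals $x^\top Rx$ at $E=e_jx^\top+xe_j^\top$. The quadruples $(B,D,E,R)$ at which it vanishes therefore have dimension at most $p^*-1$, and they too account for a null set.

Taking the union over $J$, we find that for almost every $Z$, every representation $(J,D)$ of the nearest point has $\mu_{J,j}(\Delta)\ne0$ for $j\notin J$, and $b_j^\top Rb_j<0$ for $j\in J$. If $(J,D)$ and $(J',D')$ are two representations, Lemma S3 gives $J'\subseteq J$, by symmetry $J\subseteq J'$, and then $D=D'$. By (S7), the $W_j$ are well defined and positive. We denote this full-measure set of matrices $Z$ by $\Omega$.

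**Step 5: part 3.** Let $|J|=k$. Then $\mathcal C_J$ is a linear space, with orthogonal complement $\mathcal R=\{R=\Pi_JR\Pi_J:\operatorname{diag}R=0\}$.

Choose a set $N'$ of $k+1$ items outside $J$, and apply (S3) to $J\cup N'$. Let $Q$ have entries $1$ at pairs of distinct elements of $N'$, and $0$ elsewhere. Then $R_*=A_1QA_2^\top+A_2QA_1^\top$ belongs to $\mathcal R$. Its $N'\times N'$ block is $2(\mathbf 1\mathbf 1^\top-I)$, which has $k$ negative eigenvalues. We can therefore choose $\Delta_*\in\mathcal C_J$ whose matrix $b=[b_j]_{j\in J}$ satisfies $b^\top R_*b\prec0$. This condition is open, so we may also require $\mu_{J,j}(\Delta_*)\ne0$ for all $j\notin J$.

Let $\Delta'\in\mathcal C_\emptyset$, with matrices $Y$ and $D'$ in (2), tend to $\Delta_*$. By Lemma S3, the entries of $D'$ outside $J$ converge to those in the representation of $\Delta_*$. The entries in $J$ are annihilated by $\Pi_J$. Hence
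$$
\Pi_JYY^\top A=\Pi_J(\Delta'+D')A\to\Pi_Jb .
$$
So, for $\Delta'$ near $\Delta_*$ and $R\in\mathcal R$ near $R_*$, the matrix $(A^\top Y)(Y^\top RY)(Y^\top A)$ is negative definite. All three factors are $k\times k$, so $Y^\top RY\prec0$ and $\operatorname{tr}(R\Delta')=\operatorname{tr}(Y^\top RY)<0$. By density, there is an open neighbourhood $\mathcal U$ of $\Delta_*$ such that $\operatorname{tr}(R\Delta')\le0$ for all such $R$ and all $\Delta'\in\mathcal T\cap\mathcal U$.

Take $Z=\Delta+uR$, with $\Delta\in\mathcal C_J$ near $\Delta_*$, $R\in\mathcal R$ near $R_*$, and $u>0$ small. For $\Delta'\in\mathcal T\cap\mathcal U$,
$$
\|Z-\Delta'\|^2=\|Z-\Delta\|^2+\|\Delta-\Delta'\|^2-2u\operatorname{tr}(R\Delta')\ge\|Z-\Delta\|^2,
$$
and points outside $\mathcal U$ are farther from $Z$ than $\Delta$ is. These matrices $Z$ form a non-empty open set, on which $H=J$ almost everywhere. By O3, that set has positive probability. ∎

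### S3 A master theorem

By Skorokhod's representation theorem, it suffices to study deterministic sequences $Z_n\to Z\in\Omega$. Let $\Delta$, $(H,D)$, $R$ and $W_j$ correspond to $Z$. We also allow $k=0$. In that case $\mathcal T$ is a linear space, $H=\emptyset$, $D$ is unique by (S3), and we let $\Omega$ contain every $Z$.

Put $\varepsilon=n^{-1/2}$. For a sequence $\theta_n$, define
$$
\Delta_n=\sqrt n\,(\Sigma_n-\Sigma_0),\qquad R_n=\sqrt n\,\Sigma_n^{-1}(S-\Sigma_n)\Sigma_n^{-1}.
$$
The scores at $\theta_n$ are
$$
\partial\ell/\partial\Lambda=\sqrt n\,R_n\Lambda_n,\qquad\partial\ell/\partial\psi_j=\tfrac12\sqrt n\,(R_n)_{jj}. \tag{S9}
$$

**Theorem S4.** *Let $\theta_n$ maximise $\ell+c_nP_n$, where $c_n$ is soft, $P_n\le0$ and $P_n(\theta_0)=O(1)$. The ML estimator, with $P_n=0$, is included. Then $\Sigma_n\to\Sigma_0$. Assume further that*

- **M1)** *$P_n(\theta(\varepsilon))-P_n(\theta_0)=O(\varepsilon)$ along each path (S4); and*
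- **M2)** *$c_n\{P_n(\theta_n)-P_n(\theta_0)\}\le o(1)(1+\|\Delta_n\|)$.*

*Then:*

1. *$\Delta_n\to\Delta$ and $R_n\to R$. Also, $\sqrt n\,t_{nj}\to\infty$ for $j\in H$, and $\sqrt n\,t_{nj}\to D_{jj}$ for $j\notin H$.*
2. *If symmetric matrices $R_n'\to R$ satisfy $R_n'\Lambda_n=0$, then*
$$
n\,t_{nj}^2\,(R_n')_{jj}\to-2W_j\qquad(j\in H). \tag{S10}
$$

*The same holds along subsequences.*

*Proof.* The convergence of $\Delta_n$ follows the argument of Chernoff (1954). Up to a constant, $-\ell$ equals $F_n(\Sigma)=\frac n2\sum_i(\xi_i-1-\log\xi_i)$, where the $\xi_i$ are the eigenvalues of $\Sigma^{-1}S$. Write $\|X\|_0=\|\Sigma_0^{-1/2}X\Sigma_0^{-1/2}\|$. By Taylor expansion,
$$
F_n(\Sigma_0+\varepsilon\Delta_n')\to\tfrac14\|Z-\Delta'\|_0^2\quad\text{whenever }\Delta_n'\to\Delta'.
$$
Comparison with $\theta_0$ gives $F_n(\Sigma_n)=o(n)$, so $\Sigma_n\to\Sigma_0$. The same comparison then gives
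$$
C^{-1}\|Z_n-\Delta_n\|^2\le F_n(\Sigma_n)\le O(1)+c_n\{P_n(\theta_n)-P_n(\theta_0)\}. \tag{S11}
$$
By M2, $\Delta_n$ is bounded. Now compare $\theta_n$ with the paths (S4), using M1, M2 and $c_n\varepsilon\to0$. By Lemma S2, every limit point $\Delta'$ of $\Delta_n$ lies in $\mathcal T$ and minimises $\|Z-\cdot\|_0$ over $\mathcal T$.

Suppose that $\Delta'\in\mathcal C_J$. By (S2), $Z-\Pi_J(Z-\Delta')\Pi_J$ also lies in $\mathcal C_J$. Since $\Sigma_0\Pi_J=\Pi_J$, we have
$$
\|X\|_0\ge\|\Pi_JX\Pi_J\|=\|\Pi_JX\Pi_J\|_0,
$$
with equality only if $X=\Pi_JX\Pi_J$. Minimality therefore forces $Z-\Delta'=\Pi_J(Z-\Delta')\Pi_J$, and so
$$
\|Z-\Delta'\|=\|Z-\Delta'\|_0\le\|R\|_0=\|R\| .
$$
Hence $\Delta'=\Delta$, and $R_n\to\Sigma_0^{-1}R\Sigma_0^{-1}=R$. Lemma S2 and the uniqueness of $(H,D)$ complete part 1.

For part 2, take $a_j$ as in Section S1 with $J=H$. By (S1) and part 1,
$$
M_na_j=t_{nj}e_j+\varepsilon\beta_n,\qquad\beta_n\to(\Delta+D)a_j .
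$$
Since $R_n'M_n=0$, we have $t_{nj}R_n'e_j=-\varepsilon R_n'\beta_n$. Using this identity twice gives
$$
t_{nj}^2(R_n')_{jj}=\varepsilon^2\beta_n^\top R_n'\beta_n .
$$
By (S7), $\beta_n^\top R_n'\beta_n\to b_j^\top Rb_j=-2W_j$. ∎

### S4 Proofs of Theorems 4.1, 4.2 and 5.1

**Proof of Theorem 4.1.** The Akaike penalty equals $p-\sum_j\Sigma_{jj}/\psi_j$, and the Hirose penalty equals $-\sum_jS_{jj}/\psi_j$. Both satisfy M1. By Lemma S1, $\psi_{nj}\le1+C\varepsilon\|\Delta_n\|$. Hence $P_n(\theta_n)-P_n(\theta_0)\le C\varepsilon\|\Delta_n\|$, which gives M2. So Theorem S4 applies to all three estimators.

For $j\notin H$, each of them has $t_{nj}=O(\varepsilon)$. The left side of (3) is then $O\{(c_n\varepsilon)^{1/2}\}$, which tends to zero. It remains to treat $j\in H$, for which $t_{nj}>0$ eventually.

*ML.* By (S9), $R_n\Lambda_n=0$. Then (S10) and $W_j>0$ imply that $(R_n)_{jj}<0$ eventually. The score for $\psi_j$ is thus nonzero, which forces $\psi_{nj}=0$.

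*Hirose.* The estimating equations are $R_n\Lambda_n=0$ and $(R_n)_{jj}=-2c_n\varepsilon S_{jj}/\psi_{nj}^2$. Substitution in (S10) gives
$$
c_n\sqrt n\,(t_{nj}/\psi_{nj})^2\to W_j/\sigma_{0j}. \tag{S12}
$$

*Akaike.* The equations for the variances are $(R_n)_{ii}=-2c_n\varepsilon(M_n)_{ii}/\psi_{ni}^2$. If $\psi_{ni}<1/2$ and $n$ is large, then $(M_n)_{ii}\ge1/4$. Since $R_n$ is bounded, it follows that $c_n\varepsilon/\psi_{ni}^2$ is bounded for every $i$, and therefore $c_n\varepsilon/\psi_{ni}\to0$. Hence $R_n'=R_n-2c_n\varepsilon\Psi_n^{-1}\to R$. The equation for the loadings is $R_n'\Lambda_n=0$, and
$$
(R_n')_{jj}=-2c_n\varepsilon(\Sigma_n)_{jj}/\psi_{nj}^2 .
$$
Again (S10) gives (S12).

Finally, $t_{nj}/\psi_{nj}=1/\psi_{nj}-1$. Taking square roots in (S12) and undoing the rescaling gives (3). ∎

**Proof of Theorem 4.2.** Let $Z_n\to Z\in\Omega$ with $H\ne\emptyset$. We show that $\|T_n\|=O(\eta_n)$ cannot hold along any subsequence. Fatou's lemma then gives the stated bound. Suppose, to the contrary, that it holds along a subsequence.

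Split $\Lambda=[\Lambda_1,\Lambda_2]$ into $r$ and $k$ columns. By P1, $P$ is even in $\Lambda_2$. So, by P2, near $\theta_0$ we have
$$
|P(\theta)-P(\theta_0)|\le C\left(\|\Lambda_1-\Lambda_0\|+\|\Lambda_2\|^2+\|T\|\right). \tag{S13}
$$
This gives M1.

By (S1), $\|M_n-M_0\|\le C\eta_n+\varepsilon\|\Delta_n\|\to0$. The matrix $\Lambda_1=M_nL(L^\top M_nL)^{-1/2}$ is a smooth function of $M_n$ that equals $\Lambda_0$ at $M_0$. The Schur complement $M_n-\Lambda_1\Lambda_1^\top$ is positive semidefinite of rank at most $k$, so it equals some $\Lambda_2\Lambda_2^\top$. Then $[\Lambda_1,\Lambda_2]$ is a rotation of $\Lambda_n$, and (S13) gives
$$
|P(\theta_n)-P(\theta_0)|\le C(\eta_n+\varepsilon\|\Delta_n\|).
$$
Since $c_n\eta_n=o\{(c_n\varepsilon)^{1/2}\}\to0$, M2 holds.

Now rotate $\Lambda_n$ so that its columns are orthogonal, and let $G=\partial P/\partial\Lambda$ at $\theta_n$. The $\theta_n$ eventually stay in a compact subset of $\Theta$. As $P$ is even in each column, each column of $G$ has norm at most $C$ times that of the corresponding column of $\Lambda_n$. So $K_1=G\Lambda_n^+$ is bounded and $K_1\Lambda_n=G$, where $\Lambda_n^+$ is the Moore–Penrose inverse. Rotation invariance makes $\Lambda_n^\top G$ symmetric. Therefore
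$$
K=K_1+K_1^\top-\Lambda_n\Lambda_n^+K_1
$$
is symmetric and bounded, and satisfies $K\Lambda_n=G$.

By (S9), the matrix $R_n'=R_n+c_n\varepsilon K$ satisfies $R_n'\Lambda_n=0$ and $(R_n')_{jj}=O(c_n\varepsilon)$, and it tends to $R$. For $j\in H$, the left side of (S10) is then $O(c_n\sqrt n\,\eta_n^2)\to0$. This contradicts $W_j>0$.

For the last claims of the theorem, softness allows a choice of $\eta_n$ with $\sqrt n\,\eta_n\to\infty$. If $c_n=O(n^{-1/2})$, every positive $\eta_n\to0$ is allowed, which rules out consistency. ∎

**Proof of Theorem 5.1.** Theorem 4.1 of Sterzinger et al. (2025) gives existence for any continuous penalty that is bounded above and tends to $-\infty$ whenever $\theta$ converges to a point with some $\psi_j=0$ and nonsingular $\Sigma$. These conditions hold here because
$$
-P_\gamma\ge\left\{\operatorname{tr}(\Lambda^\top\Psi^{-1}\Lambda)\right\}^\gamma=\Big\{\sum_j(\Sigma_{jj}/\psi_j-1)\Big\}^\gamma .
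$$

By the first assertion of Theorem S4, $\Sigma_n\to\Sigma_0$. Inequality (S11) also holds, since its derivation uses neither M1 nor M2. Let $\nu_1\ge\dots\ge\nu_q$ be the eigenvalues of $\Lambda_n^\top\Psi_n^{-1}\Lambda_n$, and let $\nu_{0i}>0$, $i\le r$, be those of $\Lambda_0^\top\Lambda_0$. The $i$th largest eigenvalue of $\Psi_n^{-1/2}\Sigma_n\Psi_n^{-1/2}$ is $1+\nu_i$. By Lemma S1, $\Psi_n\preceq(1+C\varepsilon\|\Delta_n\|)I$, so the min–max principle gives $\nu_i\ge\nu_{0i}-C\varepsilon\|\Delta_n\|$ for $i\le r$. Hence
$$
P_\gamma(\theta_n)-P_\gamma(\theta_0)\le C\varepsilon\|\Delta_n\|-\sum_{i>r}\nu_i^\gamma. \tag{S14}
$$
Substitution in (S11) shows that $\Delta_n$ is bounded, and that $\nu_i=O(c_n^{-1/\gamma})=o(\varepsilon)$ for $i>r$.

Rotate so that $\Lambda_n^\top\Psi_n^{-1}\Lambda_n$ is diagonal, and suppose that $\nu_i>0$ for some $i>r$. Setting the $i$th column to zero raises $c_nP_\gamma$ by $c_n\nu_i^\gamma$. It moves $\Sigma_n$ by $O(\nu_i)$, within an $O(\varepsilon)$ neighbourhood of $S$, so it lowers $\ell$ by at most $C\sqrt n\,\nu_i$. The ratio of loss to gain is at most
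$$
C\sqrt n\,\nu_i^{1-\gamma}/c_n=O\left(\sqrt n\,c_n^{-1/\gamma}\right)\to0,
$$
which contradicts maximality for large $n$. So $\Lambda_n$ eventually has rank $r$, and $\theta_n$ maximises the same criterion in the $r$-factor model.

In that model $P_\gamma$ is smooth near $(\Lambda_0,I)$, which gives M1, and (S14) gives M2. Theorem S4 with $k=0$ now applies both to $\theta_n$ and to the $r$-factor ML estimator. For both, $\sqrt n(\Psi_n-I)\to-D$ and $\sqrt n(M_n-M_0)\to\Delta+D$, with the same $\Delta$ and $D$. ∎

### S5 Proof of Theorem 3.2

The diagonal is unrestricted in every $\mathcal C_J$. We may therefore take $Z$ to have zero diagonal and independent $N(0,1)$ entries above it. Relative to $\|Z\|^2$, the best fit in $\mathcal C_{\{j\}}$ reduces the squared distance by $2\|Ze_j\|^2$. The off-diagonal part of $yy^\top$ reduces it by
$$
g(y)=2y^\top Zy-\|y\|^4+\sum_iy_i^4 .
$$
Since $\mathcal C_\emptyset$ is dense in $\mathcal T$, almost surely $H=\{j\}$ if and only if $\sup_yg(y)\le2\|Ze_j\|^2$. We use Cramér's theorem in the form
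$$
p^{-1}\log\Pr(\chi^2_{p-1}\ge xp)\to-(x-1-\log x)/2\qquad(x>1). \tag{S15}
$$
At $x=2$ the limit is $\frac12\log(2/e)$. Fix a small $\eta>0$.

**Upper bound.** Taking $y$ along the leading eigenvector gives $\sup g\ge\lambda_{\max}(Z)^2$. For a Lipschitz function $f$, the statistic $\operatorname{tr}f(Z/\sqrt p)$ has sub-Gaussian fluctuations uniformly in $p$ (Guionnet and Zeitouni, 2000). With $f(x)=(x-2+\eta)_+$, the semicircle law then gives $\Pr\{\lambda_{\max}(Z)\le(2-\eta)\sqrt p\}\le e^{-cp^2}$ for some $c>0$ and all large $p$. Hence
$$
\pi\le p\Pr\left\{\chi^2_{p-1}\ge(2-\eta)^2p/2\right\}+e^{-cp^2}. \tag{S16}
$$

**Lower bound.** Let $b\in\mathbb R^{p-1}$ hold the off-diagonal entries of the first column of $Z$, let $Z'$ be the remaining principal block, and put $v=b/\|b\|$. Then $\|b\|$, $v$ and $Z'$ are independent. For a unit vector $u$, put $\omega(u)=(1-\|u\|_\infty^2)^{1/2}$. We show below that, with probability at least $1/2-o(1)$,
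$$
u^\top Z'u\le(2+\eta)\sqrt p\,\left\{1-(v^\top u)^2\right\}^{1/2}\omega(u)\quad\text{for all unit }u. \tag{S17}
$$
Write $y=(x,\sqrt\tau\,u)$. Since $\sum_iu_i^4\le\|u\|_\infty^2$, on the event (S17) we have
$$
\begin{aligned}
g(y)&\le4x\sqrt\tau\,b^\top u-2x^2\tau+2\tau\,u^\top Z'u-\tau^2\omega(u)^2\\
&\le2\|b\|^2(v^\top u)^2+(2+\eta)^2p\left\{1-(v^\top u)^2\right\}.
\end{aligned}
$$
This is at most $2\|b\|^2$ whenever $2\|b\|^2\ge(2+\eta)^2p$. By independence,
$$
\pi\ge\{1/2-o(1)\}\Pr\left\{\chi^2_{p-1}\ge(2+\eta)^2p/2\right\}. \tag{S18}
$$
The theorem follows from (S15), (S16) and (S18) on letting $\eta\downarrow0$.

**Proof of (S17).** We use the standard facts that $\|v\|_\infty=o_p(1)$, that $\max_i\|Z'e_i\|\le\{1+o_p(1)\}\sqrt p$, and that the operator norm of $Z'$ is at most $3\sqrt p$ with probability tending to one. Choose $\zeta>0$ with $2+3\zeta<(2+\eta)(1-\zeta^2)^{1/2}$.

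First suppose that $\omega(u)\le\zeta$. Write $u=\pm\|u\|_\infty e_i+\omega(u)u'$, with $u'$ a unit vector. Since $Z'_{ii}=0$,
$$
u^\top Z'u\le\omega(u)\sqrt p\,\{2+3\zeta+o_p(1)\},\qquad|v^\top u|\le\zeta+o_p(1).
$$
So (S17) holds for all such $u$ with probability tending to one.

Now suppose that $\omega(u)>\zeta$. Write $u=v\cos\phi+w\sin\phi$, with $\phi\in[0,\pi]$ and a unit vector $w\perp v$. Then $\|w\|_\infty\ge\|u\|_\infty-\|v\|_\infty$, so $\omega(w)\le\omega(u)+o_p(1)$ uniformly. The event $v^\top Z'v\le0$ has probability $1/2$, and on it
$$
u^\top Z'u\le X_\phi(w)\sin\phi,\qquad X_\phi(w)=2\cos\phi\;w^\top Z'v+\sin\phi\;w^\top Z'w .
$$
Condition on $v$. For symmetric $Q$ we have $\operatorname{var}\{\operatorname{tr}(Z'Q)\}\le2\|Q\|^2$. Hence $\operatorname{var}X_\phi(w)\le4$, and
$$
\operatorname{var}\{X_\phi(w)-X_\phi(w')\}\le4\cos^2\phi\,\|w-w'\|^2+4\sin^2\phi\,\{1-(w^\top w')^2\}\le4\|w-w'\|^2 .
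$$
The Sudakov–Fernique inequality states that, of two centred Gaussian processes, the one with the larger increment variances has the larger expected supremum (Vershynin, 2018, Theorem 7.2.11). Comparing $X_\phi(w)$ with $2\xi^\top w$, for a standard normal vector $\xi$, gives
$$
\operatorname E\sup_{\omega(w)\le a}X_\phi(w)\le2a\operatorname E\|\xi\|+2\operatorname E\|\xi\|_\infty\le2a\sqrt p+O\big(\sqrt{\log p}\big).
$$
By Gaussian concentration, the supremum exceeds its mean by $O_p(1)$. It is monotone in $a$ and $O_p(\sqrt p)$-Lipschitz in $\phi$. Applying the bound on arbitrarily fine finite grids of $(a,\phi)$ therefore gives
$$
X_\phi(w)\le\sqrt p\,\{2\omega(w)+o_p(1)\}
$$
uniformly in $\phi$ and $w$. Since $\omega(u)>\zeta$, the right side is at most $(2+\eta)\sqrt p\,\omega(u)$ with probability tending to one. This proves (S17). ∎
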